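\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\emptyset{\varnothing}
\def\OPT{\mathit{OPT}}
\def\Sh{\mathrm{Sh}}
\def\cQ{\mathcal{Q}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\rcut{{\textsf{RCut}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Subadditive Load Balancing with Limited Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Minimax load balancing distributes $n$ elements among machines whose loads are set functions.
We study nondecreasing subadditive loads given by value oracles, and determine up to a logarithmic factor how the approximability depends on the number of random bits.
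For $1\le r\le n$, a polynomial-time algorithm with $r$ random bits achieves a factor of $O(n/\sqrt r)$.
Every algorithm with $r$ random bits and polynomially many queries has a factor of $\Omega(n/(\sqrt r\log n))$, even for two machines.
Without randomness, the optimal factor is $\Theta(n/\log n)$.
In contrast, we give deterministic polynomial-time algorithms with a factor of $2\sqrt n+O(1)$ for XOS loads, and with the optimal factor $O(\sqrt{n/\log n})$ for nondecreasing submodular loads.
\end{abstract}

\section{Introduction}

The cost of processing several tasks together is often less than the sum of their separate costs.
Such a cost is modeled by a set function on the set $V=\{1,\ldots,n\}$ of tasks.
Given one function for each of $m$ machines, minimax load balancing asks for a partition of $V$ that minimizes the largest cost.
Since a set function has $2^n$ values, an algorithm usually reads it through a value oracle.
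Throughout this paper, all cost functions are nondecreasing and vanish on the empty set.

Submodular load balancing (SMLB) was introduced by Svitkina and Fleischer \cite{SF11}.
They proved that polynomially many queries cannot give a factor of $o(\sqrt{n/\log n})$, and matched this bound when all machines have the same function.
For machines with different functions, they gave a randomized $O(\sqrt{n\log n})$-approximation algorithm.
Goemans \textit{et al.}~\cite{GHIM09} obtained a deterministic factor of $O(\sqrt n\log n)$, and Wei \textit{et al.}~\cite{WIWBB15} gave guarantees in terms of curvature.

Nagano and Kishimoto \cite{NK19} proposed the more general subadditive load balancing (SALB) problem, and asked how subadditivity and submodularity differ in tractability.
Their deterministic algorithm \textsf{MMin} has a factor of at most $2n/(1+(n-1)(1-\kappa))$ when the curvatures are at most $\kappa$.
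This is linear in $n$ in the worst case.
The bound is already attained by the initial partition, and they left open whether the subsequent iterations, or a different initial partition, improve it.

We show that a basic difference between the two classes lies in their need for randomness.
Our main result is that, with $r$ random bits $(1\le r\le n)$ and polynomially many value queries, the best factor for SALB is $n/\sqrt r$ up to a factor of $O(\log n)$ (Theorems \ref{th:upper} and \ref{th:lower}).
Thus SALB can be approximated almost as well as SMLB, but a factor of $O(\sqrt n)$ requires $\Omega(n/\log^2n)$ random bits.
For deterministic algorithms the optimal factor is $\Theta(n/\log n)$.
Moreover, the above guarantee of \textsf{MMin} is optimal among such algorithms up to $O(\log n)$ for every $\kappa$ (Theorem \ref{th:det}).
For general nondecreasing SALB and polynomially many iterations, this answers the question of \cite{NK19} up to that factor.

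We then show that the need for randomness disappears for fractionally subadditive (XOS) functions, for which we give a deterministic factor of $2\sqrt n+O(1)$ (Theorem \ref{th:xos}).
For SMLB we obtain a deterministic factor of $O(\sqrt{n/\log n})$ (Theorem \ref{th:sub}), which improves the bounds of \cite{SF11,GHIM09} and matches the lower bound of \cite{SF11}.
Table \ref{tab:results} collects these results.

\begin{table}[ht]
\centering
\caption{Approximation factors for nondecreasing loads. The upper bounds are achieved in polynomial time. The lower bounds hold for polynomially many value queries and unlimited computation.}\label{tab:results}
\vspace{2mm}
\begin{tabular}{llll}
\toprule
Loads & Random bits & Upper bound & Lower bound\\
\midrule
subadditive & $r$ \ $(1\le r\le n)$ & $O(n/\sqrt r)$ & $\Omega(n/(\sqrt r\log n))$\\
subadditive & $0$ & $O(n/\log n)$ & $\Omega(n/\log n)$\\
XOS & $0$ & $2\sqrt n+O(1)$ & $\Omega(\sqrt{n/\log n})$ \cite{SF11}\\
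submodular & $0$ & $O(\sqrt{n/\log n})$ & $\Omega(\sqrt{n/\log n})$ \cite{SF11}\\
\bottomrule
\end{tabular}
\end{table}

Our lower bounds hide a cheap set, as do those of \cite{SF11,GHIM09}.
We define the hard function only after the possible queries are known.
This is in the spirit of Badanidiyuru \textit{et al.}~\cite{BDFKNR12}, who proved that deterministic algorithms with polynomially many value queries cannot sketch subadditive functions within $n^{1-\varepsilon}$.
Against $r$ random bits, a union bound over all seeds gives only a factor of about $n/r$.
The main technical step is to replace $r$ by $\sqrt r$, which we do with the aid of Kirszbraun's extension theorem.

\section{Set functions and load balancing with value queries}

We first fix the classes of functions and the model of computation, and then record two simple reductions.

\subsection{Classes of set functions}

Let $V=[n]:=\{1,\ldots,n\}$ with $n\ge2$.
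For a vector $\bs z\in\R^V$ we write $z(S)=\sum_{i\in S}z_i$, and $\|\bs z\|$ denotes the Euclidean norm.
The characteristic vector of $S$ is $\bs I_S$, and $S\sd T$ is the symmetric difference.

A function $g:2^V\to\R$ is \textit{normalized} if $g(\emptyset)=0$, and \textit{nondecreasing} if $g(S)\le g(T)$ whenever $S\subseteq T$.
We always assume these two properties.
We call $g$
\begin{itemize}
\item \textit{subadditive} if $g(S\cup T)\le g(S)+g(T)$ for all $S,T\subseteq V$,
\item \textit{XOS} if for each $T\subseteq V$ some $\bs z\in\R^V_{\ge0}$ satisfies $z(T)=g(T)$ and $z(S)\le g(S)$ for all $S\subseteq V$, and
\item \textit{submodular} if $g(S\cup T)+g(S\cap T)\le g(S)+g(T)$ for all $S,T\subseteq V$.
\end{itemize}
Each class contains the next one.
We write $g(i\,|\,S)=g(S\cup\{i\})-g(S)$.
A subadditive function satisfies $0\le g(i\,|\,S)\le g(\{i\})$.
If all singleton values are positive, its \textit{total curvature} \cite{NK19} is
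\[
\kappa_g=1-\min_{S\subseteq V,\ i\notin S}\frac{g(i\,|\,S)}{g(\{i\})}.
\]

\subsection{Load balancing with few random bits}\label{sec:model}

Given subadditive functions $g_1,\ldots,g_m$, the nondecreasing SALB problem is
\begin{align*}
\begin{array}{ll}
\mbox{min} & \max\limits_{j\in[m]} g_j(S_j)\\
\mbox{s.\,t.} & (S_1,\ldots,S_m)\mbox{ is a partition of $V$, with empty parts allowed.}
\end{array}
\end{align*}
We call the objective value the \textit{makespan} and denote its minimum by $\OPT$.
A value query returns the number $g_j(S)$ for a chosen pair $(j,S)$.
Polynomial time refers to $n$, $m$ and the encoding length of these numbers, which our algorithms assume to be rational.
An algorithm \textit{uses $r$ random bits} if it is deterministic once it is given a uniformly random seed in $\{0,1\}^r$.

\paragraph{Guessing the optimal value.}
Let $\tau_0=\max_{i\in V}\min_{j\in[m]}g_j(\{i\})$.
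We have $\tau_0\le\OPT$, and assigning each element to its cheapest machine gives a makespan of at most $n\tau_0$.
This assignment is optimal if $\tau_0=0$.
Otherwise, one of the numbers $\tau=t\tau_0/n$ $(t=n,\ldots,n^2)$ lies between $\OPT$ and $(1+1/n)\OPT$.
We can run an algorithm on the functions $g_j/\tau$ for every such $\tau$, abort any run that fails or exceeds its time bound, and keep the best partition found.
Hence, at a loss of $1+1/n$ in the factor, it suffices to find a partition of makespan at most $\alpha$ under the promise $\OPT\le1$.

\paragraph{Splitting the ground set.}
The second reduction trades accuracy for a smaller ground set.

\begin{lemma}\label{lem:split}
Suppose that $V$ is divided into $t$ blocks, and that an $\alpha$-approximate solution is given for the instance restricted to each block.
Then the union of these solutions is a $t\alpha$-approximate solution.
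\end{lemma}

\begin{proof}
The optimal value of each block is at most $\OPT$ because the functions are nondecreasing.
By subadditivity, the load of a machine is at most the sum of its loads on the blocks.
\end{proof}

\section{Algorithms for SALB}\label{sec:algo}

We begin with a deterministic method, which will turn out to be optimal up to a constant.

\begin{prop}\label{prop:dp}
Nondecreasing SALB has a deterministic polynomial-time $O(n/\log n)$-approximation algorithm.
\end{prop}

\begin{proof}
Divide $V$ into $O(n/\log n)$ blocks of size at most $\lceil\log_2n\rceil$.
For a subset $A$ of a block, let $D_j(A)$ be the optimal makespan for $A$ on machines $1,\ldots,j$.
Then $D_1(A)=g_1(A)$ and $D_j(A)=\min_{S\subseteq A}\max\{g_j(S),D_{j-1}(A\setminus S)\}$.
This recursion solves each block exactly in polynomial time, and Lemma \ref{lem:split} applies.
\end{proof}

The rest of this section proves the following theorem.

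\begin{theorem}\label{th:upper}
There is a polynomial-time algorithm for nondecreasing SALB that, given $1\le r\le n$, uses $r$ random bits and achieves an approximation factor of $O(n/\sqrt r)$ with probability at least $1-1/n$.
\end{theorem}

\subsection{The rounding and cutting algorithm}\label{sec:rcut}

Like \textsf{MMin}, our algorithm \rcut{} repeatedly solves a load balancing problem with additive costs.
It follows the round-or-cut scheme of Carr \textit{et al.}~\cite{CFLP00}.
A fractional assignment is rounded, and an overloaded machine is used to exclude that fractional assignment.

\paragraph{Rounding a fractional assignment.}
Assume $\OPT\le1$.
Put $k=\lceil\sqrt n\,\rceil$, $V_j=\{i\in V:g_j(\{i\})\le1\}$ and $E=\{(i,j):i\in V_j\}$.
A \textit{fractional assignment} is a vector $(x_{ij})\in\R^E_{\ge0}$ with $\sum_jx_{ij}=1$ for all $i\in V$.
We associate with it the prices
\begin{align}\label{eq:price}
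p_{ij}=\begin{cases}1/(kx_{ij})&(x_{ij}\ge1/k),\\ 1&(x_{ij}<1/k).\end{cases}
\end{align}
For any fractional assignment and any prices in $[0,1]$, the rounding theorem of \cite{LST90,ST93} gives, in deterministic polynomial time, a partition with $S_j\subseteq V_j$ and $\sum_{i\in S_j}p_{ij}\le1+\sum_{i\in V_j}p_{ij}x_{ij}$ for all $j$.
Since $p_{ij}x_{ij}\le1/k$ and $n/k\le k$, this partition satisfies
\begin{align}\label{eq:round}
\sum_{i\in S_j}p_{ij}\le k+1\qquad(j\in[m]).
\end{align}

\paragraph{Cut routines.}
A \textit{cut routine with threshold $\alpha$} receives a fractional assignment, a machine $j$, and a set $S_j\subseteq V_j$ that satisfies \eqref{eq:round} and $g_j(S_j)>\alpha$.
In polynomial time, it returns a vector $\bs w\in[0,1]^{V_j}$ such that
\begin{align}
w(A)&\le1\quad\mbox{for all $A\subseteq V_j$ with $g_j(A)\le1$},\label{eq:c1}\\
\sum_{i\in V_j}w_ix_{ij}&\ge1+1/k.\label{eq:c2}
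\end{align}

\paragraph{Algorithm description.}
Given such a routine, we run the central-cut ellipsoid method \cite{GLS88} as follows.

\vspace{2mm}\noindent
\begin{tabularx}{\textwidth}{lX}
\toprule
\multicolumn{2}{l}{\textbf{Algorithm} $\rcut(g_1,\ldots,g_m)$}\\
\midrule
\textbf{0}: & Start with the ball of radius $2\sqrt{mn}$ around the origin of $\R^E$.\\
\textbf{1}: & Let $(z_{ij})$ be the current center. \textbf{If} it violates an inequality $z_{ij}\ge0$ or $\sum_jz_{ij}\ge1$, \textbf{then} cut with that inequality and repeat Step 1.\\
\textbf{2}: & Set $x_{ij}:=z_{ij}/\sum_{j'}z_{ij'}$, and round it to a partition $(S_1,\ldots,S_m)$ satisfying \eqref{eq:round}.\\
\textbf{3}: & \textbf{If} $g_j(S_j)\le\alpha$ for all $j$, \textbf{then} output the partition.\\
\textbf{4}: & Call the cut routine for some $j$ with $g_j(S_j)>\alpha$. Keep the halfspace $\{\bs y:\sum_iw_iy_{ij}\le\sum_iw_iz_{ij}\}$ and go to Step 1.\\
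\bottomrule
\end{tabularx}
\vspace{2mm}

\begin{lemma}\label{lem:rcut}
If $\OPT\le1$, then \rcut{} outputs a partition of makespan at most $\alpha$ in polynomial time.
\end{lemma}

\begin{proof}
An optimal partition uses only pairs in $E$.
Let $\bs x^*\in\{0,1\}^E$ represent it, and let $K=\bs x^*+[0,\frac1{2kn}]^E$.
The cube $K$ lies in the initial ball and satisfies the inequalities of Step 1.
In Step 4 we have $x_{ij}\le z_{ij}$.
By \eqref{eq:c1} and \eqref{eq:c2}, every $\bs y\in K$ therefore satisfies
\[
\sum_iw_iy_{ij}\le1+\frac1{2k}<\sum_iw_ix_{ij}\le\sum_iw_iz_{ij}.
\]
Thus every ellipsoid contains $K$, whose volume is $(2kn)^{-|E|}$.
The volume of the ellipsoid would fall below this number after polynomially many cuts, so the algorithm stops in Step 3 before then.
\end{proof}

\subsection{Analysis for nondecreasing SALB}\label{sec:ana}

\paragraph{Shapley values.}
For $i\in S\subseteq V$, the Shapley value \cite{Sha53} of $i$ in the restriction of $g$ to $S$ is
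\begin{align}\label{eq:sh}
\Sh_i(g,S)=\sum_{U\subseteq S\setminus\{i\}}\frac{|U|!\,(|S|-1-|U|)!}{|S|!}\ g(i\,|\,U).
\end{align}
It is the expected marginal cost of $i$ when $S$ is listed in a uniformly random order.
Hence $\sum_{i\in S}\Sh_i(g,S)=g(S)$, and $0\le\Sh_i(g,S)\le g(\{i\})$ for subadditive $g$.
The squares of these values give valid cuts.

\begin{lemma}\label{lem:sh}
For a nondecreasing subadditive function $g$ and all $A,S\subseteq V$, it holds that
\[
\sum_{i\in A\cap S}\Sh_i(g,S)^2\le\frac{\pi^2}4\,g(A)^2.
\]
\end{lemma}

\begin{proof}
Fix $0<t<1$, and let $U$ contain each element of $S$ independently with probability $t$.
Put $d_i(t)=\E\,g(i\,|\,U\setminus\{i\})$.
Evaluating beta integrals gives Owen's formula $\Sh_i(g,S)=\int_0^1d_i(t)\,dt$ \cite{Owe72}.
The random variables $\chi_i=(\mathbf 1[i\in U]-t)/\sqrt{t(1-t)}$ $(i\in S)$ are orthonormal, and $\E[g(U)\chi_i]=\sqrt{t(1-t)}\,d_i(t)$.

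Let $Z=g(U)-g(U\setminus A)-g(A)/2$.
Since $g$ is nondecreasing and subadditive, $|Z|\le g(A)/2$.
For $i\in A\cap S$, the set $U\setminus A$ is independent of $\chi_i$, so $\E[Z\chi_i]=\E[g(U)\chi_i]$.
Bessel's inequality yields
\[
t(1-t)\sum_{i\in A\cap S}d_i(t)^2\le\E Z^2\le g(A)^2/4.
\]
By the triangle inequality for integrals, the norm of $(\Sh_i(g,S))_{i\in A\cap S}$ is at most
$\frac{g(A)}2\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\frac\pi2g(A)$.
\end{proof}

\begin{lemma}\label{lem:cut}
Suppose that each value $\Sh_i(g_j,S)$ can be estimated in polynomial time with an additive error of at most $g_j(\{i\})/n$.
Then there is a cut routine with threshold $8k$.
\end{lemma}

\begin{proof}
We drop the index $j$.
Let $S'=\{i\in S:x_i\ge1/k\}$.
For $i\in S'$, subtract $1/n$ from the estimate of $\Sh_i(g,S')$, and let $\psi_i$ be the positive part of the result.
Since $g(\{i\})\le1$, we have $\Sh_i(g,S')-2/n\le\psi_i\le\Sh_i(g,S')$.
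Set $w_i=\psi_i^2/3$ on $S'$ and $w_i=0$ elsewhere.
Lemma \ref{lem:sh} and $\pi^2/4<3$ give \eqref{eq:c1}.

Suppose that \eqref{eq:c2} fails, so that $\sum_{i\in S'}\psi_i^2x_i<6$.
By \eqref{eq:price} and \eqref{eq:round}, we have $|S\setminus S'|\le k+1$ and $\sum_{i\in S'}1/x_i\le k(k+1)\le2k^2$.
The Cauchy--Schwarz inequality gives $\sum_{i\in S'}\psi_i\le\sqrt{12}\,k\le4k$.
Therefore
\[
g(S)\le|S\setminus S'|+g(S')\le(k+1)+(4k+2)\le8k,
\]
which contradicts the assumption on the input of the routine.
\end{proof}

\paragraph{Using one seed for all estimates.}
The sets queried by \rcut{} depend on earlier estimates.
To reuse a seed, we therefore make it accurate for all subsets of a block at once.
We use the sampler of Bellare, Goldreich and Goldwasser \cite{BGG93} (see also \cite{Gol11}).
Given $\varepsilon,\delta\in(0,1)$ and oracle access to $F:\{0,1\}^b\to[0,1]$, it estimates the mean of $F$ within $\varepsilon$ with probability at least $1-\delta$.
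It uses $O(b+\log\frac1{\varepsilon\delta})$ random bits, and its time is polynomial in $b$, $1/\varepsilon$ and $\log(1/\delta)$.

\begin{proof}[Proof of Theorem \ref{th:upper}]
Divide $V$ into $\lceil n/s\rceil$ blocks of size at most $s$, where $s\in[n]$ is chosen below.
There are at most $mn2^s$ triples $(j,S,i)$ such that $S$ lies in one block and $i\in S$.
Fix one of them.
We may assume $g_j(\{i\})>0$, since otherwise the Shapley value is zero.

List the subsets of $S\setminus\{i\}$ by size and then lexicographically.
Assign them consecutive half-open subintervals of $[0,1)$ whose lengths are the coefficients in \eqref{eq:sh}.
Read $y\in\{0,1\}^{2s+1}$ as a binary fraction, and let $U(y)$ be the set whose interval contains it.
This set is computable in polynomial time from binomial coefficients.
For uniform $y$, the probability of each set differs from its coefficient by at most $2^{-2s-1}$.
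Hence the mean of $F(y)=g_j(i\,|\,U(y))/g_j(\{i\})\in[0,1]$ is within $2^{-s-1}\le1/(2s)$ of $\Sh_i(g_j,S)/g_j(\{i\})$.

Run the sampler with $\varepsilon=1/(2s)$ and $\delta=1/(mn^22^s)$, using the same seed whenever an estimate is needed.
By the union bound, with probability at least $1-1/n$ the seed gives an error of at most $g_j(\{i\})/s$ for all triples.
For such a seed, Lemmas \ref{lem:rcut} and \ref{lem:cut} and the guessing step of \S\ref{sec:model} apply to each block, and give a factor of at most $16\lceil\sqrt s\,\rceil$.
Lemma \ref{lem:split} then gives a factor of $O(n/\sqrt s)$ for $V$.

The seed has at most $c(s+\log_2(mn))$ bits for an absolute constant $c\ge1$.
Choose $s=\lceil r/c\rceil$, so that its length is at most $r+O(\log(mn))$.
Draw the first $r$ bits at random (or all of them, if there are fewer), try all values of the remaining bits, and output the best partition.
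This takes polynomial time and does not decrease the success probability.
\end{proof}

\section{Intractability with few random bits}\label{sec:int}

This section proves the lower bounds.
They use two machines and place no restriction on computation.
We run the algorithm on a function of the cardinality, and collect all sets that it could query.
We then build a subadditive function that interpolates most of these answers and has a large cheap set.

\subsection{Interpolation with a planted set}

A \textit{profile} is a nondecreasing function $\phi$ on the nonnegative integers with $\phi(0)=0$ and $\phi(s+t)\le\phi(s)+\phi(t)$.
Let $R\subseteq V$ and $\theta>0$.
We say that a family $\cG\subseteq2^V$ is \textit{$(\phi,R,\theta)$-consistent} if, for all $u\ge0$ and all nonempty $C,C_1,\ldots,C_u\in\cG$,
\begin{align}\label{eq:cons}
C\setminus R\subseteq C_1\cup\cdots\cup C_u\quad\Longrightarrow\quad\phi(|C|)\le\theta+\sum_{\ell=1}^u\phi(|C_\ell|).
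\end{align}

\begin{lemma}\label{lem:plant}
If $\cG$ is $(\phi,R,\theta)$-consistent, then there is a normalized nondecreasing subadditive function $g$ such that $g(R)\le\theta$ and $g(C)=\phi(|C|)$ for all $C\in\cG$.
\end{lemma}

\begin{proof}
Offer each $C\in\cG\cup\{V\}$ at cost $\phi(|C|)$, and make an additional offer of $R$ at cost $\theta$.
Let $g(S)$ be the minimum cost of covering $S$ with these offers.
Then $g$ is normalized, nondecreasing and subadditive, $g(R)\le\theta$, and $g(C)\le\phi(|C|)$ for $C\in\cG$.
Consider a cover of a nonempty $C\in\cG$.
If it uses the offer of $V$, or avoids the additional offer, its cost is at least $\phi(|C|)$ because $\phi$ is a profile.
Otherwise the same follows from \eqref{eq:cons}.
\end{proof}

\subsection{Deterministic algorithms}

\begin{theorem}\label{th:det}
Let $1/2\le\kappa\le1$.
Consider a deterministic algorithm for nondecreasing SALB that makes at most $q$ value queries on instances with $n$ elements and two machines, and put $B=\lceil\log_2(q+n+2)\rceil+2$.
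There is such an instance, with both total curvatures at most $\kappa$, on which its makespan is at least
\[
\frac1{6B}\cdot\frac n{1+n(1-\kappa)}\cdot\OPT.
\]
In particular, for $\kappa=1$ and polynomially bounded $q$, its approximation factor is $\Omega(n/\log n)$.
\end{theorem}

\begin{proof}
Let $\phi(0)=0$ and $\phi(s)=s+B$ for $s\ge1$.
Put $\lambda=(B+1)(1-\kappa)/\kappa$, which is at most $3B(1-\kappa)$.
Run the algorithm with both functions equal to $\phi(|S|)+\lambda|S|$.
Let $\cQ$ consist of the queried sets, the two output sets and all singletons.
Then $|\cQ|\le2^B/4$.

Choose $R\subseteq V$ uniformly at random.
For $u\ge0$ and $C,C_1,\ldots,C_u\in\cQ$, consider $U=C\setminus(C_1\cup\cdots\cup C_u)$.
If $|U|>(u+1)B$, then $U$ lies in $R$ or in $V\setminus R$ with probability at most $2\cdot2^{-(u+1)B}$.
The sum over all tuples is at most $2\sum_{u\ge0}4^{-(u+1)}<1$.
Fix $R$ for which none of these events occurs.
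The premise of \eqref{eq:cons} now implies $|C|\le\sum_\ell|C_\ell|+(u+1)B$.
Thus $\cQ$ is $(\phi,R,2B)$-consistent, and likewise $(\phi,V\setminus R,2B)$-consistent.

Take the two functions given by Lemma \ref{lem:plant}, and add $\lambda|S|$ to each.
All marginal costs are at least $\lambda$ and all singleton values equal $B+1+\lambda$, so the curvatures are at most $(B+1)/(B+1+\lambda)=\kappa$.
The algorithm receives the same answers as before and outputs the same partition.
Its larger part belongs to $\cQ$ and therefore costs at least $n/2$.
On the other hand, the partition $(R,V\setminus R)$ shows that $\OPT\le2B+\lambda n\le3B(1+n(1-\kappa))$.
\end{proof}

One iteration of \textsf{MMin} makes $O(mn)$ queries.
Hence polynomially many iterations, started from any partition computed deterministically with polynomially many queries, can improve the bound $2n/(1+(n-1)(1-\kappa))$ by at most a factor of $O(\log n)$.
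For $\kappa<1/2$, that bound is already a constant.

\subsection{Algorithms with $r$ random bits}

\begin{theorem}\label{th:lower}
Consider an algorithm for nondecreasing SALB that uses $r$ random bits and at most $q$ value queries on instances with $n$ elements and two machines, and put $L=\lceil2\ln(n(q+2))\rceil+14$.
There is such an instance on which, with probability at least $1-1/n$, its makespan is at least
\[
\frac n{3000\,L\sqrt{\min\{r,n\}+L}}\cdot\OPT.
\]
Moreover, if $q$ is polynomially bounded and $1\le r\le n$, the same holds with the factor $\Omega(n/(\sqrt r\log n))$.
\end{theorem}

The family $\cQ$ of possible queries may now have more than $2^r$ members, and we cannot interpolate all of them with $\theta$ close to $\sqrt r$.
For example, $\cQ$ may contain all subsets of an $r$-element set, and one of these is a subset of $R$ of size about $r/2$.
We must discard some sets, each with small probability, so that \eqref{eq:cons} holds for \emph{all} tuples of remaining sets.
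The critical tuples are those in which $C$ is almost covered by one other set.
We treat them first.

\paragraph{Recovering the cardinality from half of the elements.}
We use the theorem of Kirszbraun \cite{Kir34}: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant.
It provides a stable way to predict a member of $\cQ$ from a sample of its coordinates.
We average such predictions over disjoint samples, as in the cross-fitting technique in statistics \cite{CCD18}.

\begin{lemma}\label{lem:key}
Let $h\ge L\ge\ln n$ be positive integers, and let $\cQ\subseteq2^V$ satisfy $|\cQ|\le e^h$.
There is a random pair $(R,\cG)$, where $R$ is a uniformly random subset of $V$ and $\cG\subseteq\cQ$, such that
\begin{itemize}
\item[\textbf{(i)}] $\Pr[C\notin\cG]\le288Le^{-L}$ for each $C\in\cQ$, and
\item[\textbf{(ii)}] $|C|-|C'|\le3\,|(C\setminus C')\setminus R|+750L\sqrt h$ for all $C,C'\in\cG$.
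\end{itemize}
\end{lemma}

\begin{proof}
Put $J=36L$ and $D=48Jh$.
Give each element an independent uniform label in $[2J]$.
Let $R$ be the set of elements with labels greater than $J$.
For $\ell\in[J]$, let $F_\ell$ be the set of elements with label $\ell$.
Then $R$ is uniformly random, and $F_1,\ldots,F_J$ partition $V\setminus R$.

\vspace{1mm}\noindent\textbf{Construction of the predictions.}
Fix, independently of the labels, a maximal subfamily $\cN\subseteq\cQ$ such that $|Z\sd Z'|\ge D$ for all distinct $Z,Z'\in\cN$.
For each $C\in\cQ$, fix $Z_C\in\cN$ with $|C\sd Z_C|<D$.
Call $F_\ell$ \textit{regular} if
\begin{align}
|(Z\sd Z')\cap F_\ell|&\ge|Z\sd Z'|/(4J)&&(Z,Z'\in\cN),\label{eq:reg1}\\
|(C\sd Z_C)\cap F_\ell|&\le D/J&&(C\in\cQ).\label{eq:reg2}
\end{align}
For $Z\ne Z'$, the left side of \eqref{eq:reg1} is binomial with mean $\mu=|Z\sd Z'|/(2J)\ge24h$.
By the Chernoff bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-3h}$.
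The left side of \eqref{eq:reg2} has mean at most $24h$, so it exceeds $D/J=48h$ with probability at most $e^{-8h}$.
By the union bound, $F_\ell$ is regular with probability at least $1-2e^{-h}$.

Suppose that $F_\ell$ is regular.
By \eqref{eq:reg1}, the map $\bs I_{Z\cap F_\ell}\mapsto\bs I_Z$ $(Z\in\cN)$ is well defined and $2\sqrt J$-Lipschitz.
Extend it to $\R^V$ by Kirszbraun's theorem, choosing the extension as a function of $F_\ell$ alone.
Write $\bs P_\ell(Y)$ for its value at $\bs I_Y$.
Then
\begin{align}\label{eq:lip}
\|\bs P_\ell(Y)-\bs P_\ell(Y')\|\le2\sqrt{J\,|Y\sd Y'|}\qquad(Y,Y'\subseteq F_\ell).
\end{align}
Since $\bs P_\ell(Z_C\cap F_\ell)=\bs I_{Z_C}$, inequalities \eqref{eq:reg2} and \eqref{eq:lip} give
\begin{align}\label{eq:acc}
\|\bs I_C-\bs P_\ell(C\cap F_\ell)\|\le\sqrt D+2\sqrt{J\cdot D/J}=3\sqrt D\qquad(C\in\cQ).
\end{align}

\vspace{1mm}\noindent\textbf{Construction of $\cG$.}
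Let $\bs\xi=\bs I_R-\bs I_{V\setminus R}$.
For $\ell\in[J]$, define $\bs\xi^\ell\in\R^V$ by
\[
\xi^\ell_i=\begin{cases}1&(i\in R),\\0&(i\in F_\ell),\\-J/(J-1)&(\mbox{otherwise}).\end{cases}
\]
Then $\bs\xi=\frac1J\sum_\ell\bs\xi^\ell$.
We put $C\in\cQ$ into $\cG$ if, for every $\ell\in[J]$, the set $F_\ell$ is regular and
\begin{align}
|\langle\bs I_C-\bs P_\ell(C\cap F_\ell),\,\bs\xi^\ell\rangle|&\le9\sqrt{LD},\label{eq:g1}\\
|\langle\bs P_\ell(C\cap F_\ell)-\bs P_\ell(Y),\,\bs\xi^\ell\rangle|&\le J\,|(C\cap F_\ell)\sd Y|\qquad(\forall Y\subseteq F_\ell).\label{eq:g2}
\end{align}

\vspace{1mm}\noindent\textbf{Proof of (i).}
Fix $C$ and $\ell$, and condition on a regular value of $F_\ell$ only.
This determines $\bs P_\ell$.
The elements outside $F_\ell$ belong to $R$ independently with probability $J/(2J-1)$.
Thus the coordinates of $\bs\xi^\ell$ are independent, have mean zero, and lie in $[-2,1]$.
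For every vector $\bs v$ determined by $F_\ell$ and every $\lambda>0$, Hoeffding's inequality gives
\begin{align}\label{eq:hoef}
\Pr\bigl[\,|\langle\bs v,\bs\xi^\ell\rangle|>3\sqrt\lambda\,\|\bs v\|\ \big|\ F_\ell\,\bigr]\le2e^{-2\lambda}.
\end{align}
By \eqref{eq:acc} and \eqref{eq:hoef} with $\lambda=L$, inequality \eqref{eq:g1} fails with probability at most $2e^{-2L}$.

Next, let $|(C\cap F_\ell)\sd Y|=d\ge1$.
We have $3\sqrt{dL}\cdot2\sqrt{Jd}=Jd$ because $J=36L$.
By \eqref{eq:lip} and \eqref{eq:hoef} with $\lambda=dL$, inequality \eqref{eq:g2} fails for this $Y$ with probability at most $2e^{-2dL}$.
There are at most $n^d\le e^{dL}$ such sets $Y$.
Hence \eqref{eq:g2} fails for some $Y$ with probability at most $\sum_{d\ge1}2e^{-dL}\le4e^{-L}$.
Summing over $\ell$, we obtain
\[
\Pr[C\notin\cG]\le J\,(2e^{-h}+2e^{-2L}+4e^{-L})\le288Le^{-L}.
\]

\vspace{1mm}\noindent\textbf{Proof of (ii).}
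Let $C,C'\in\cG$, and put $a=|(C\setminus C')\setminus R|$ and $b=|(C'\setminus C)\setminus R|$.
Apply \eqref{eq:g1} to both sets, and apply \eqref{eq:g2} to $C$ with $Y=C'\cap F_\ell$.
This gives
\[
\langle\bs I_C-\bs I_{C'},\,\bs\xi^\ell\rangle\le18\sqrt{LD}+J\,|(C\sd C')\cap F_\ell|.
\]
Averaging over $\ell$ yields $\langle\bs I_C-\bs I_{C'},\bs\xi\rangle\le18\sqrt{LD}+a+b$.
Since $\langle\bs I_S,\bs\xi\rangle=|S|-2|S\setminus R|$ for every $S$, we conclude that
\[
|C|-|C'|\le2(a-b)+(a+b)+18\sqrt{LD}\le3a+18\sqrt{1728}\,L\sqrt h\le3a+750L\sqrt h.\qedhere
\]
\end{proof}

\paragraph{From pairs to arbitrary covers.}
We now choose a profile with enough slack for the remaining covers.
With $h$ and $L$ as in Lemma \ref{lem:key}, put $M=16h$ and $\theta=750L\lceil\sqrt h\,\rceil$, and define
\begin{align}\label{eq:phi}
\phi(0)=0,\qquad\phi(s)=\theta/2+\min\{4s,\ s+3M\}\quad(s\ge1).
\end{align}
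This function is nondecreasing and concave, so it is a profile.
It does not depend on $\cQ$.

\begin{lemma}\label{lem:cover}
Under the assumptions of Lemma \ref{lem:key}, there is a random pair $(R,\cG)$ such that $R$ is uniformly random, $\cG\subseteq\cQ$ is always $(\phi,R,\theta)$-consistent, and $\Pr[C\notin\cG]\le300Le^{-L}$ for each $C\in\cQ$.
\end{lemma}

\begin{proof}
Start with the pair of Lemma \ref{lem:key}.
First, delete from $\cG$ every set $C$ that violates
\begin{align}\label{eq:bal}
\bigl|\,|C|-2|C\setminus R|\,\bigr|\le\sqrt{2L|C|}.
\end{align}
By Hoeffding's inequality, each set is deleted with probability at most $2e^{-L}$.
Second, replace $\cG$ by the empty family unless, for all $t\ge2$ and all $C,C_1,\ldots,C_t\in\cQ$, the set $U=C\setminus(C_1\cup\cdots\cup C_t)$ satisfies
\begin{align}\label{eq:count}
|U|\le4|U\setminus R|+(t+1)M.
\end{align}
A violation requires $|U|>(t+1)M$ and $|U\setminus R|<|U|/4$.
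For a fixed tuple, its probability is at most $e^{-(t+1)M/8}=e^{-2(t+1)h}$.
The total probability is at most $\sum_{t\ge2}e^{-(t+1)h}\le e^{-L}$.
Hence $\Pr[C\notin\cG]\le(288L+3)e^{-L}\le300Le^{-L}$.

To verify \eqref{eq:cons}, let $C,C_1,\ldots,C_u\in\cG$ be nonempty sets with $C\setminus R\subseteq C_1\cup\cdots\cup C_u$.
Number them so that exactly $C_1,\ldots,C_t$ among the covering sets have size at least $M$, and put $\sigma=\sum_{\ell>t}|C_\ell|$.
Then
\begin{align}\label{eq:sum}
\sum_{\ell=1}^u\phi(|C_\ell|)=\frac{u\theta}2+\sum_{\ell=1}^t|C_\ell|+3tM+4\sigma.
\end{align}

\vspace{1mm}\noindent\textbf{Case $t\ge2$.}
The set $U=C\setminus(C_1\cup\cdots\cup C_t)$ satisfies $|U\setminus R|\le\sigma$.
By \eqref{eq:count},
\[
\phi(|C|)\le\frac\theta2+|C|+3M\le\frac\theta2+\sum_{\ell=1}^t|C_\ell|+4\sigma+(t+4)M.
\]
This is at most \eqref{eq:sum}, since $t+4\le3t$.

\vspace{1mm}\noindent\textbf{Case $t=1$.}
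We have $|(C\setminus C_1)\setminus R|\le\sigma$, so Lemma \ref{lem:key}\,(ii) gives $|C|\le|C_1|+3\sigma+\theta$.
Thus $\phi(|C|)\le\theta/2+|C_1|+3M+3\sigma+\theta$, which exceeds \eqref{eq:sum} by at most $\theta$.

\vspace{1mm}\noindent\textbf{Case $t=0$.}
Put $\beta=\sqrt{2LM}$, and note that $\beta\le M$ and $4\beta\le\theta/2$.
Applying \eqref{eq:bal} to the covering sets gives
\[
2|C\setminus R|\le\sum_{\ell=1}^u2|C_\ell\setminus R|\le\sigma+u\beta.
\]
Let $c=|C|$.
By the concavity of the square root and $\beta\le M$, we have $\sqrt{2Lc}=\beta\sqrt{c/M}\le\beta+\frac34\max\{c-M,0\}$.
Applying \eqref{eq:bal} to $C$, we obtain
\begin{align*}
\min\{4c,\ c+3M\}&=4c-3\max\{c-M,0\}\le4\bigl(c-\sqrt{2Lc}\bigr)+4\beta\\
&\le8|C\setminus R|+4\beta\le4\sigma+4(u+1)\beta.
\end{align*}
Therefore $\phi(c)\le\theta+u\theta/2+4\sigma$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
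Put $h=\min\{r,n\}+L$, and define $\theta$ and $\phi$ as in \eqref{eq:phi}.
Run the algorithm with every seed on the instance $g_1(S)=g_2(S)=\phi(|S|)$.
Let $\cQ$ be the family of all queried sets and output sets.
Then $|\cQ|\le\min\{2^r(q+2),2^n\}\le e^h$.

Draw $(R,\cG_1)$ from the distribution of Lemma \ref{lem:cover}.
Since $V\setminus R$ is also uniformly random, we can then draw $\cG_2$ so that $(V\setminus R,\cG_2)$ has the same distribution.
Call a seed \textit{good} if its at most $q+2$ sets all belong to $\cG_1\cap\cG_2$.
A fixed seed fails to be good with probability at most
\[
600(q+2)Le^{-L}\le600(q+2)e^{-L/2}\le600e^{-7}/n\le1/n.
\]
Hence we can fix $R$, $\cG_1$ and $\cG_2$ so that at least a $1-1/n$ fraction of the seeds are good.

Let $g_1$ and $g_2$ be the functions that Lemma \ref{lem:plant} gives for $(R,\cG_1)$ and $(V\setminus R,\cG_2)$.
This instance has $\OPT\le\theta\le1500L\sqrt h$.
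With a good seed, the algorithm receives the same answers as in the original run and outputs the same partition.
The larger part of that partition costs at least $\phi(\lceil n/2\rceil)\ge n/2$.
This proves the first statement.

If $q$ is polynomially bounded, then $L=O(\log n)$, and the second statement follows for $r\ge\log_2n$.
For $r<\log_2n$, trying all seeds and returning the best output is a deterministic algorithm with polynomially many queries.
Theorem \ref{th:det} then gives an instance on which every seed has a factor of $\Omega(n/\log n)$.
\end{proof}

\section{Deterministic algorithms for XOS and submodular loads}\label{sec:special}

Theorem \ref{th:det} does not extend to XOS functions.
This section shows that for them, and hence for submodular functions, a factor of $O(\sqrt n)$ needs no randomness.

\subsection{XOS functions}

The algorithm uses value queries only.
In particular, it is not given the vectors $\bs z$ in the definition of an XOS function.

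\begin{theorem}\label{th:xos}
Load balancing with XOS functions has a deterministic polynomial-time algorithm with an approximation factor of $(1+1/n)(2\lceil\sqrt n\,\rceil+1)=2\sqrt n+O(1)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rcut} and \S\ref{sec:model}, it suffices to give a deterministic cut routine with threshold $2k+1$.
We again drop the index $j$.
Start with $T=\{i\in S:x_i\ge1/k\}$.
As long as some $i\in T$ satisfies $g(i\,|\,T\setminus\{i\})<p_i$, remove it from $T$.
For the final $T$, return $w_i=p_i$ on $T$ and $w_i=0$ elsewhere.

To prove \eqref{eq:c1}, we use a standard property of XOS functions (see, e.g., \cite{Von10}).
Take $\bs z\ge\bs0$ with $z(T)=g(T)$ and $z(A)\le g(A)$ for all $A$.
For $i\in T$, we have
\[
z_i=z(T)-z(T\setminus\{i\})\ge g(i\,|\,T\setminus\{i\})\ge p_i.
\]
Thus $w(A)\le z(A)\le g(A)$ for every $A$.

To prove \eqref{eq:c2}, note that each $i\in S$ with $x_i<1/k$ has $g(\{i\})\le1=p_i$, and that each removal of an element $i$ decreases $g(T)$ by less than $p_i$.
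By \eqref{eq:round},
\[
2k+1<g(S)\le g(T)+p(S\setminus T)\le|T|+k+1.
\]
Hence $|T|\ge k+1$, and $\sum_iw_ix_i=|T|/k\ge1+1/k$.
\end{proof}

\subsection{Submodular functions}

Svitkina and Fleischer \cite{SF11} find a large cheap set by minimizing a submodular function associated with a random sample.
We replace the sample with an explicit family of sets.
We also use the fact that the guarantee improves geometrically as the set of unassigned elements shrinks.

\begin{theorem}\label{th:sub}
Nondecreasing SMLB has a deterministic polynomial-time $O(\sqrt{n/\log n})$-approximation algorithm.
\end{theorem}

\begin{proof}
Assume $\OPT\le1$, let $(S_1^*,\ldots,S_m^*)$ be an optimal partition, and put $b=\lceil\log_2n\rceil$.
The algorithm works in rounds.
At the beginning of a round, let $U$ be the set of unassigned elements and put $a=\lceil\sqrt{|U|/b}\,\rceil$.
Divide $U$ into $a$ \textit{windows}, each consisting of $b$ \textit{groups} of at most $a$ elements.
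The machines then choose sets in turn.

\vspace{1mm}\noindent\textbf{The choice of one machine.}
Let $A\subseteq U$ be the set still available to machine $j$.
For each $t\in[n]$, build a candidate $S$, starting from $S=\emptyset$.
While $|S|<ta$, look for a nonempty $T\subseteq A\setminus S$ that lies in at most $t$ groups of a single window and satisfies $g_j(T)\le|T|/t$.
Add $T$ to $S$ if it exists, and stop otherwise.
Machine $j$ takes a largest candidate.

To search for $T$, enumerate the at most $a2^b$ unions of groups and one element to be included in $T$.
For each choice, minimize the submodular function $g_j(T)-|T|/t$, which takes deterministic polynomial time \cite{GLS88}.

Each added set has at most $ta$ elements.
Thus every candidate satisfies $|S|<2ta$ and $g_j(S)\le|S|/t<2a$.
We claim that the chosen set has at least $|R|/2$ elements, where $R=S_j^*\cap A$.
For $R\ne\emptyset$, consider the candidate for $t=\lceil|R|/(2a)\rceil$.
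If its construction ends with $|S|\ge ta$, the claim holds.
Otherwise no window contains $t$ elements of $R\setminus S$, since these elements would form an admissible set $T$.
Then $|R\setminus S|\le(t-1)a<|R|/2$, and the claim holds again.

\vspace{1mm}\noindent\textbf{The total load.}
Let $U'$ be the set left at the end of the round.
It was available to every machine, so
\[
|U|-|U'|\ge\frac12\sum_{j\in[m]}|S_j^*\cap U'|=\frac12|U'|.
\]
Hence $|U'|\le\frac23|U|$, and there are $O(\log n)$ rounds.
By subadditivity, the load of each machine is at most
\[
\sum_{\ell\ge0}2\sqrt{(2/3)^\ell\,n/b}+O(\log n)=O\bigl(\sqrt{n/\log n}\bigr).\qedhere
\]
\end{proof}

\section{Concluding remarks}

For nondecreasing SALB with polynomially many value queries, we showed that $r\le n$ random bits give a factor of $n/\sqrt r$ up to $O(\log n)$, and that the optimal deterministic factor is $\Theta(n/\log n)$.
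For XOS loads, randomness can improve the optimal factor by at most $O(\sqrt{\log n})$, and for nondecreasing submodular loads by at most a constant.
We have not closed the gap of $\log n$ between Theorems \ref{th:upper} and \ref{th:lower}, or the gap of $\sqrt{\log n}$ for XOS loads.
Our lower bounds concern the oracle model, so they do not restrict algorithms for explicitly given functions such as the routing costs in \cite{NK19}.
Lemma \ref{lem:key} holds for arbitrary set families, and it may be useful for bounding the randomness required by other oracle problems.

\end{document}
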